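# Reduction to Bilinear Form and the Evaluation Complexity of Smooth Jointly Constrained Biconvex Programs

Claude

*Autonomous unpublished manuscript*

We study the global minimization of a biconvex function of $x\in\mathbb R^p$ and $y\in\mathbb R^q$, $p\le q$, over a compact convex set that couples the two blocks. If the gradient in $x$ is bounded and Lipschitz in $x$, the problem is exactly equivalent to minimizing a convex function plus one inner product in $\mathbb R^p$. It can then be solved within $\varepsilon$ by $O(\varepsilon^{-p/2})$ convex programs, whatever $q$ and the feasible set may be. For Hölder smoothness $k\in[1,2]$, the worst-case number of function evaluations is $\varepsilon^{-p/k}$, up to logarithmic and dimensional factors. For integer $k>2$ the exponent stays at $p/2$ if $q\ge p(\lceil k/2\rceil+3)$. On a box of fixed dimension it is asymptotic to $(p+q-1)/k$ as $k\to\infty$. Convexity of the joint constraints is essential: a fixed, sufficiently large number of strictly feasible bilinear constraints, in a fixed, sufficiently large dimension, raises the exponent arbitrarily close to $p$.

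**Introduction.** A biconvex program with joint constraints has the form

$$\text{minimize } \phi(x,y)\quad\text{subject to } (x,y)\in S,\tag{1}$$

where $S\subset\mathbb R^p\times\mathbb R^q$ is compact and convex, and $\phi$ is convex in each block when the other is fixed. We take $x$ to be the smaller block.

Al-Khayyal and Falk [1] gave a convergent branch-and-bound method for objectives $f(x)+x^TAy+g(y)$ with $f$ and $g$ convex. Their bounds come from the envelope of a product, so they require bilinear coupling. For quadratic objectives over polytopes, Vavasis [16] showed that $O(\varepsilon^{-r/2})$ convex programs suffice, where $r$ is the number of negative eigenvalues.

More general couplings were treated by Floudas and Visweswaran [6], by Muu and Oettli [12] for convex-concave functions, and by Epperly and Pistikopoulos [5], who branch on one block only. These papers prove convergence. Kannan and Barton [10] showed that such reduced-space bounds can be accurate to first order only, whereas second order is generally needed to prevent boxes from clustering at a solution [4], [9]. Applications and local methods are described in [7] and [17].

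For a general objective with Lipschitz gradient, the best bounds known to us come from grids: $O(\varepsilon^{-p})$ convex programs from a grid in $x$, or $O(\varepsilon^{-(p+q)/2})$ evaluations from a grid in both blocks [13]. When $S$ is a product, a grid of mesh $\sqrt\varepsilon$ in $x$ suffices, because $\min_y\phi(x,y)$ has curvature bounded above. Joint constraints destroy this property, as $\min\{y:y\ge|x-a|\}=|x-a|$ shows.

We prove that the bilinear model of [1] already contains every such problem, with only $p$ products (Theorem 1 and its corollary). This halves the exponent of the grid in $x$. It also gives a $p$-dimensional branch-and-bound method that has no cluster at minimizers with quadratic growth, under mild regularity assumptions (Theorems 2 and 3). We then show that the exponent is optimal (Theorem 4), that further smoothness does not lower it when $q$ is large (Theorem 5), and that bilinear constraints can nearly double it (Theorem 6). The last section treats high smoothness on a box of fixed dimension.

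**The problem.** We work with a class somewhat larger than (1). Problem $\mathscr Q$ is

$$\text{minimize } \phi(x,y)=h(x,y)+c(x,y)\quad\text{subject to }(x,y)\in S,$$

where:

(a) $S$ is a nonempty compact convex subset of $X\times Y$, the sets $X$ and $Y$ are compact and convex, and $X$ lies in the Euclidean unit ball of $\mathbb R^p$;

(b) $h$ is convex and lower semicontinuous on $S$, with $|h|\le1$;

(c) $c$ is continuous on $X\times Y$, with $|c|\le1$, and is convex and subdifferentiable in $y$;

(d) for some $k\in[1,2]$ there are vectors $\gamma(x,y)$, with $|\gamma|\le1$, such that

$$c(u,y)\le c(x,y)+\gamma(x,y)^T(u-x)+|u-x|^k\qquad(u,x\in X,\ y\in Y).$$

The unit constants are a matter of scaling. Condition (d) covers functions Lipschitz in $x$ when $k=1$, and functions whose gradient in $x$ is bounded and Hölder of order $k-1$ when $k>1$. Convexity in $x$ is not required. Nonsmooth convex terms may be placed in $h$.

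We write $v^*$ for the optimal value and call a feasible point an *$\varepsilon$-solution* if $\phi\le v^*+\varepsilon$ there. The set $S$ and the function $h$ are known. An *evaluation* returns $c$, $\gamma$ and a subgradient in $y$ at a point of $X\times Y$.

Fix $L\ge1$ and $\delta\ge0$ such that

$$r^k\le Lr^2+\delta\qquad(r\ge0).\tag{2}$$

For $k=2$ we may take $L=1$ and $\delta=0$. In general we may take $L=w^{k-2}$ and $\delta=w^k$ for any $w\in(0,1]$, a device used for convex problems in [3]. For $t\in\mathbb R^p$ define

$$F_t(x,y)=h(x,y)+2L|x-t|^2+\max_{u\in X}\{c(u,y)-2L|u-t|^2\},$$

and put $\tau(x,y)=x-\gamma(x,y)/(4L)$. Note that $|\tau|\le5/4$.

THEOREM 1. *Under* (a)–(d), *each $F_t$ is convex on $S$, and*

$$\phi(z)\le F_t(z)\le\phi(z)+4L|t-\tau(z)|^2+\delta\qquad(z\in S).$$

PROOF. The last term of $F_t$ is a maximum of convex functions of $y$, so $F_t$ is convex. The choice $u=x$ gives the first inequality. By (d) and (2),

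$$c(u,y)-2L|u-t|^2+2L|x-t|^2\le c(x,y)+\delta+4L(t-\tau)^T(u-x)-L|u-x|^2 .$$

The last two terms sum to at most $4L|t-\tau|^2$. ∎

COROLLARY. *If $k=2$, then*

$$\phi(x,y)=\min_{s\in[-5,5]^p}\{h(x,y)+2|x|^2+x^Ts+\tilde g(s,y)\}\qquad\text{on }S,$$

*where $\tilde g(s,y)=\max_{u\in X}\{c(u,y)-2|u|^2-u^Ts\}$ is jointly convex.*

PROOF. Take $L=1$ and $\delta=0$. The expression in braces is $F_{-s/4}(x,y)$. It is at least $\phi(x,y)$, with equality at $s=-4\tau(x,y)$. ∎

When $h=f(x)+g(y)$, this is the model of [1], with blocks $x$ and $(s,y)$ and a coupling matrix of rank $p$.

The ingredients are classical. Partial conjugation turns a saddle function into a convex one [14, §33], conjugation of a concave term underlies Toland's duality [15], and the quadratic kernels are those of Lasry and Lions [11]. What matters here is that only the copy of $x$ inside $c$ is replaced. The constraints never move with the parameter $t$.

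**The algorithm.** Associate with each $t$ the convex program

$$G(t)=\min\{F_t(z):z\in S\}.\tag{Problem $\mathscr Q^t$}$$

Any solution of $\mathscr Q^t$ is feasible for $\mathscr Q$ and has value at most $G(t)$. If $z^*$ solves $\mathscr Q$ and $t^*=\tau(z^*)$, Theorem 1 gives

$$v^*\le G(t)\le v^*+4L|t-t^*|^2+\delta.\tag{3}$$

We therefore search over $t$ rather than $x$, in one of two ways.

The *net method* applies for every $k\in[1,2]$. Put $w=(\varepsilon/8)^{1/k}$, $L=w^{k-2}$ and $\delta=w^k$. Solve $\mathscr Q^t$ within $3\delta$ at each point of a $w$-net of the ball of radius $5/4$, and return the best point found.

The *branch-and-bound method* applies for $k=2$, with $L=1$, $\delta=0$ and exact solution of the subproblems. Initially the only open cube is $[-2,2]^p$. At a stage where the open cubes have side $a$:

1. Evaluate $G$ at their vertices. Let $V$ be the least value of $G$ found so far.
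2. Give each open cube $Q$ the bound $b(Q)=\min\{G(t):t\text{ a vertex of }Q\}-pa^2$.
3. Discard $Q$ if $b(Q)\ge V-\varepsilon$. Otherwise split it into $2^p$ equal cubes.

When no cube remains, return the solution of a subproblem with value $V$.

**Convergence proof.**

THEOREM 2. *Assume* (a)–(d) *with $k=2$. The branch-and-bound method returns an $\varepsilon$-solution after $O(\varepsilon^{-p/2})$ convex programs, with a constant depending only on $p$.*

*Suppose also that:*

- *$c$ is convex in $x$, and $\gamma=\nabla_xc$ is Lipschitz on $S$;*
- *$X$ contains a neighborhood of the projection of $S$;*
- *the solution set $Z^*$ is finite, and $\phi\ge v^*+\mu\operatorname{dist}(\cdot,Z^*)^2$ on $S$ for some $\mu>0$.*

*Then $O(\log(1/\varepsilon))$ convex programs suffice, with a constant depending on the instance.*

PROOF. We first show that $G(t)-4|t|^2$ is concave. For fixed $(x,y)$, the function $t\mapsto F_t(x,y)$ is an affine function plus

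$$m(t)=\max_{u\in X}\{c(u,y)-2|u|^2+4u^Tt\}.$$

By (d), $c(u,y)-|u|^2$ is concave in $u$. Hence the maximand is at most $m(t)-|u-u_t|^2$, where $u_t$ is its maximizer. It follows that

$$m(t')\le m(t)+4u_t^T(t'-t)+4|t'-t|^2 .$$

So $m(t)-4|t|^2$ is concave, and taking the minimum over $S$ preserves concavity.

Each $t\in Q$ is the mean of a random vertex $T$ with $\mathbb E|T-t|^2\le pa^2/4$. Thus $G(t)\ge\mathbb E\,G(T)-pa^2\ge b(Q)$, and the bounds are valid. When a cube containing $t^*$ is discarded, we have $V\le v^*+\varepsilon$. All cubes are discarded once $pa^2\le\varepsilon$. This proves the first assertion.

At every stage $V-\varepsilon\le v^*+pa^2$, since $t^*$ lies in an open or a discarded cube. A cube that is split therefore has a vertex $t$ with $G(t)<v^*+2pa^2$. Let $z=(x,y)$ solve $\mathscr Q^t$.

Under the additional assumptions there is a fixed $\eta\in(0,1]$ such that $u=x+\eta(t-\tau(z))$ lies in $X$. Using this $u$ and convexity in $x$,

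$$F_t(z)-\phi(z)\ge4(t-\tau)^T(u-x)-2|u-x|^2\ge2\eta|t-\tau(z)|^2 .$$

Consequently

$$\mu\operatorname{dist}(z,Z^*)^2+2\eta|t-\tau(z)|^2<2pa^2 .$$

Since $\tau$ is Lipschitz, $t$ is within $O(a)$ of the finite set $\tau(Z^*)$. So a bounded number of cubes is split at each of the $O(\log(1/\varepsilon))$ stages. ∎

By a standard argument, the growth assumption holds after almost every linear perturbation. The function $W(a)=\min_S\{\phi(z)+a^Tz\}$ is concave and Lipschitz. By Alexandrov's theorem, for almost every $a$ there are $z^*$ and $C>0$ with

$$W(a+b)\ge W(a)+b^Tz^*-C|b|^2\qquad\text{for all }b.$$

Taking $b=(z^*-z)/(2C)$ gives $\phi(z)+a^Tz\ge W(a)+|z-z^*|^2/(4C)$ on $S$.

**Computational considerations.** The subproblems contain a maximization, which for $k<2$ is only approximately concave. This does not make them expensive.

THEOREM 3. *Assume* (a)–(d) *and $0<\varepsilon\le1/2$. The net method returns an $\varepsilon$-solution after at most $(128/\varepsilon)^{p/k}$ convex programs. Each needs $O(p(p+q)\log^2(1/\varepsilon))$ evaluations, with an absolute constant.*

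PROOF. A volume comparison gives a net with at most $(4/w)^p\le(128/\varepsilon)^{p/k}$ points. By (3), one of them has $G(t)\le v^*+5\delta$. The final error is thus at most $8\delta=\varepsilon$.

For the subproblems we use the center-of-gravity method [13]. A cut through the centroid of a convex body leaves at most the fraction $1-1/e$ of its volume [8]. After $O(n\log(1/\alpha))$ cuts in dimension $n$, some point of any prescribed $\alpha$-homothetic copy inside the initial body has therefore been removed. We work in the affine hulls of $X$ and $S$.

Fix $y$ and put $\psi(u)=c(u,y)-2L|u-t|^2$. This function is $O(L)$-Lipschitz, and

$$\psi(u')\le\psi(u)+\big(\gamma(u,y)-4L(u-t)\big)^T(u'-u)+\delta .$$

At the centroid $u$, remove the half-space where the linear term is nonpositive. Only points with $\psi\le\psi(u)+\delta$ are lost. Consider a copy of $X$ shrunk about a maximizer, with ratio a small multiple of $\delta/L$. After $O(p\log(1/\varepsilon))$ evaluations a point of this copy has been removed, so the best centroid $\hat u$ is within $2\delta$ of the maximum.

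The tangent of $c(\hat u,\cdot)-2L|\hat u-t|^2$ at $y$, together with tangents of the known terms, is an affine minorant of $F_t$. It is within $2\delta$ of $F_t$ at the query point $(x,y)$. Use these minorants as cuts on $S$.

The oscillation of $F_t$ is $O(L)$. So $F_t\le G(t)+\delta$ on a copy of $S$ shrunk about a minimizer, again with ratio a small multiple of $\delta/L$. After $O((p+q)\log(1/\varepsilon))$ cuts, the minorant at some centroid has value at most $G(t)+\delta$ there. The centroid with the least such value has $F_t\le G(t)+3\delta$. ∎

If $S$ and $h$ are given by separation and subgradient oracles, with the usual inner and outer balls, the ellipsoid method can replace the center-of-gravity method. The arithmetic per subproblem is then polynomial as well.

**Lower bounds.** The results below hold for every *local* oracle, that is, one giving the same answer for two functions that agree near the query point. Derivatives of all orders may be supplied. Algorithms may be randomized and must succeed with probability at least $2/3$. We use the classical method of hidden perturbations [13].

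LEMMA 1. *Let $\phi_0\ge0$ on the feasible set. Let $\phi_1,\dots,\phi_N$ differ from $\phi_0$ only on pairwise disjoint closed sets, and let each have minimum below $-\varepsilon$. An algorithm that finds an $\varepsilon$-solution of every $\phi_i$ needs at least $2N/3-1$ evaluations in the worst case.*

PROOF. Fix the random choices and run the algorithm on $\phi_0$ for at most $M$ queries. The queries and the output meet at most $M+1$ of the sets. For every other $i$, the run on $\phi_i$ is identical and does not produce an $\varepsilon$-solution. Averaging over $i$ and the random choices gives $(M+1)/N\ge2/3$. ∎

Throughout, $\beta$ is a smooth radial function with a fixed profile, supported in the ball of radius $1/3$, with $\beta(0)=1$.

THEOREM 4. *There is an absolute constant $\kappa>0$ with the following property. Let $1\le k\le2$, $p\le q$ and $0<\varepsilon<\kappa$. Finding an $\varepsilon$-solution under* (a)–(d) *requires at least $\frac23(\kappa/\varepsilon)^{p/k}-1$ evaluations. This holds even when $c$ is biconvex, $h=0$ and $S$ is a product of unit balls.*

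PROOF. Let $v$ consist of the first $p$ coordinates of $y$. Put $w=(\varepsilon/\kappa)^{1/k}$ and

$$H(s)=(|s|^2+w^2)^{k/2}-w^k .$$

Up to a constant, $H$ is the restriction of $|\cdot|^k$ to a hyperplane in $\mathbb R^{p+1}$. So it is convex, and $|\nabla H(s)-\nabla H(s')|\le C|s-s'|^{k-1}$ with $C$ absolute. With $R^2=|s|^2+w^2$, its Hessian is

$$kR^{k-2}\big(I-(2-k)ss^T/R^2\big),$$

which is at least $\frac13w^{k-2}I$ when $|s|\le w$.

Choose at least $w^{-p}$ points $x^i$ in the unit ball at mutual distances at least $w$. Set

$$\phi_0=\sigma H(x-v),\qquad \phi_i=\phi_0-2\kappa w^k\,\beta\Big(\frac{x-x^i}{w},\frac{v-x^i}{w}\Big).$$

On the support of the perturbation, $|x-v|\le w$, and the perturbation has Hessian $O(\kappa w^{k-2})$. Take $\sigma$ and then $\kappa$ to be small absolute constants. Then each $\phi_i$ is biconvex and satisfies (c) and (d). Its minimum is at most $-2\varepsilon$, so Lemma 1 applies. ∎

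Theorems 3 and 4 identify the exponent as $p/k$. The lower bound persists if the oracle can also minimize over either block, with any convex function added. Indeed, a minimizer for $\phi_0$ outside the $i$th support is a local, hence global, minimizer of the corresponding convex problem for $\phi_i$.

For $k>2$, a perturbation of depth $\varepsilon$ with $k$ bounded derivatives has width about $\varepsilon^{1/k}$, and too few of these fit in $\mathbb R^p$. The next lemma makes room for them in the larger block. We call a convex function *$k$-smooth* if its derivatives of order at most $k$ are bounded on a box containing the feasible set, with the box and the bound independent of $\varepsilon$. For a random vector $e$, write $\operatorname{Var}e=\mathbb E|e-\mathbb Ee|^2$.

LEMMA 2. *Fix integers $p,n,r\ge1$ and $k\ge2$, and a number $\sigma\in(0,1]$. Let $0<w\le1$ and let $T\subset[0,1]$ be finite. Let $v:T\to[-1,1]^n$, and let $e:T\to\mathbb Z^r$ be injective with $\|e\|_\infty\le1/w$. Suppose a function $\ell$ satisfies $\ell(s,v(s))=0$ for $s\in T$, and*

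$$\ell(\xi,\mathbb E\,v(s))\ge\sigma w^k\operatorname{Var}e(s)\tag{4}$$

*for every $\xi\in[0,1]$ and every random $s\in T$.*

*Then there is a polytope $Y\subset[-r,r]^{p(n+r+1)}$, with coordinates $y=(v^i,\zeta^i,\rho^i)_{i\le p}$, for which minimizing*

$$\sum_{i=1}^p\ell(x_i,v^i)+g(y)\qquad\text{over }[0,1]^p\times Y$$

*within $\sigma'w^k$ requires at least $\frac23|T|^p-1$ evaluations of an unknown convex $k$-smooth $g$. The constant $\sigma'>0$ and the derivative bounds depend only on the fixed parameters.*

PROOF. Let $Y$ be the product of $p$ copies of

$$\operatorname{conv}\{(v(s),\,we(s),\,|we(s)|^2):s\in T\},$$

and put $g_0(y)=\sigma w^{k-2}\sum_i(|\zeta^i|^2-\rho^i)$.

A point of the $i$th factor is a mean over a random $s\in T$, and then $|\zeta^i|^2-\rho^i=-w^2\operatorname{Var}e(s)$. By (4), the objective with $g=g_0$ is nonnegative. It vanishes at $|T|^p$ feasible points whose parts $\zeta=(\zeta^1,\dots,\zeta^p)$ are at mutual distances at least $w$.

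For each such part $\bar\zeta$, subtract $2\sigma'w^k\beta((\zeta-\bar\zeta)/w)$ from $g_0$. Derivatives up to order $k$ stay bounded. The Hessian of $g_0$ in $\zeta$ is $2\sigma w^{k-2}I$, so convexity is preserved for small $\sigma'$. Apply Lemma 1. ∎

THEOREM 5. *Let $k\ge2$ be an integer and $q\ge p(\lceil k/2\rceil+3)$. There is a fixed matrix $A$ such that minimizing $|x|^2+x^TAy+g(y)$ over a product of known polytopes, with $g$ convex and $k$-smooth, requires $\Omega(\varepsilon^{-p/2})$ evaluations in the worst case. The polytope for $y$ may depend on $\varepsilon$.*

PROOF. Let $r=\lceil k/2\rceil$, let $B$ be a large integer, and put $w=(2B)^{-2r/k}\le1/(2B)$. Let $T$ consist of the numbers

$$s=\sum_{l=1}^re_l(2B)^{-l},\qquad e_l\in\{0,\dots,B-1\},$$

and put $e(s)=(e_1,\dots,e_r)$. We claim that

$$|s-s'|\ge(2B)^{-r}\|e(s)-e(s')\|_\infty .$$

This is an equality if only the last digits differ. Otherwise $|s-s'|\ge\frac12(2B)^{1-r}=B(2B)^{-r}$, which suffices.

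Take $v(s)=(s,s^2)$ and $\ell(\xi,v)=\xi^2-2\xi v_1+v_2$. Then

$$\ell(\xi,\mathbb Ev)=\mathbb E(\xi-s)^2\ge\operatorname{Var}s\ge r^{-1}w^k\operatorname{Var}e .$$

Lemma 2 applies with $|T|=2^{-r}w^{-k/2}$. Choose the largest $B$ for which $\sigma'w^k\ge\varepsilon$. The terms $v_2^i$ can be absorbed in $g$, and surplus coordinates of $y$ are ignored. ∎

After scaling, these problems satisfy (a)–(d) with exponent $2$. Theorem 3 therefore matches this bound up to logarithmic factors.

We now allow joint constraints that are bilinear instead of convex:

$$\begin{aligned}\text{minimize}\quad&g(y)+\textstyle\sum_{i=1}^p\pi_i\\ \text{subject to}\quad&b_{ij}(x,y)\le\pi_i\qquad(1\le i\le p,\ 1\le j\le m),\\&x\in[0,1]^p,\quad y\in Y,\quad\pi\in[0,3]^p.\end{aligned}\tag{5}$$

Here $Y$ is a known polytope and the $b_{ij}$ are known biaffine functions with $|b_{ij}|\le2$. Every $(x,y)$ satisfies these constraints with slack at least one when each $\pi_i=3$. So the difficulty below does not come from a failure of strict feasibility.

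THEOREM 6. *Fix integers $p\ge1$, $k\ge2$ and $B\ge4$, and put $m=8B+4$ and $q=p(8B+k+5)$. There are fixed $b_{ij}$ such that Problem* (5), *with $g$ convex and $k$-smooth, requires*

$$\Omega(\varepsilon^{-p\alpha_B})\ \text{evaluations},\qquad\alpha_B=\frac{\log(B-2)}{\log(4B)},$$

*in the worst case over $g$ and polytopes $Y$ in a fixed box. Here $\alpha_8>1/2$, and $\alpha_B\to1$ as $B\to\infty$.*

PROOF. Let $N$ be a large multiple of $k$. Let $T$ consist of the numbers

$$s=\sum_{l=1}^Ns_lB^{-l}+\tfrac12B^{-N},\qquad s_l\in\{1,\dots,B-2\}.$$

For $\xi\in[0,1]$, let $\xi_1,\dots,\xi_N$ be the first digits of a base-$B$ expansion. Let $\nu(\xi,s)$ be the first $l$ with $\xi_l\ne s_l$, or $\infty$ if there is none. If $\nu=\nu(\xi,s)$ is finite, then $s-\xi$ has the sign of $s_\nu-\xi_\nu$. The form of $s$ also gives $|s-\xi|\ge B^{-\nu-1}$.

*Step 1: a comparison kernel of bounded rank.* Let $\sum'$ denote summation over $1\le l<l'\le N$ with $l\equiv l'\pmod4$, and define

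$$\begin{aligned}K(\xi,s)={}&\sum_{l=1}^N4^{-l}\operatorname{sgn}(s_l-\xi_l)\\&+{\sum}'\,2^{-l-l'}\big[\operatorname{sgn}(s_{l'}-\xi_l)-\operatorname{sgn}(s_{l'}-s_l)\big]\\&+{\sum}'\,2^{-l-l'}\big[\operatorname{sgn}(s_l-\xi_{l'})-\operatorname{sgn}(\xi_l-\xi_{l'})\big].\end{aligned}$$

All terms with $l<\nu$ vanish. If $\nu$ is finite, the first sum has the sign of $s-\xi$ and modulus at least $\frac23 4^{-\nu}$. The other two together have modulus at most

$$4\sum_{l\ge\nu}4^{-l}\sum_{j\ge1}16^{-j}=\tfrac{16}{45}\,4^{-\nu}.$$

Since $\frac23-\frac{16}{45}>\frac14$, we obtain

$$(s-\xi)K(\xi,s)\ge(4B)^{-\nu(\xi,s)-1},\tag{6}$$

where the right side is zero if $\nu=\infty$.

The terms of $K$ that involve both arguments add up to

$$\sum_{a=0}^3\sum_{i=0}^{B-1}\Big(\sum_{l\equiv a}2^{-l}\mathbf 1[\xi_l=i]\Big)\Big(\sum_{l\equiv a}2^{-l}\operatorname{sgn}(s_l-i)\Big),$$

with congruences modulo 4. The rest of $K$ is a function of $s$ plus a function of $\xi$, each of modulus at most 1. Hence

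$$K(\xi,s)=\lambda(\xi)^T\mu(s),\qquad\lambda,\mu\in\mathbb R^{4B+2},\quad\|\lambda\|_1\le3,\quad\|\mu\|_\infty\le1 .$$

The dimension does not depend on $N$. Reusing coordinates at well-separated scales is the idea of Assouad's embedding theorem [2], adapted here to a signed comparison.

*Step 2: the constraints.* Put $v(s)=(\mu(s),s\mu(s))$. For $v=(v',v'')$ let

$$\ell(\xi,v)=\|v''-\xi v'\|_\infty .$$

This is the maximum of $m=8B+4$ biaffine functions, which we take as the $b_{ij}$ with arguments $(x_i,v^i)$. Clearly $\ell(s,v(s))=0$.

Let $s$ and $s'$ be independent with the same law. We have $\min\{\nu(\xi,s),\nu(\xi,s')\}\le\nu(s',s)$, so (6) gives

$$3\,\ell(\xi,\mathbb Ev)\ge\mathbb E\,(s-\xi)K(\xi,s)\ge\tfrac12\,\mathbb E\,(4B)^{-\nu(s',s)-1}.\tag{7}$$

*Step 3: the code.* Put $w=(4B)^{-N/k}$ and

$$e_a(s)=\sum_{j=0}^{N/k-1}s_{N-a-jk}B^j\qquad(0\le a<k).$$

The map $e$ is injective, and $\|e\|_\infty<B^{N/k}\le1/w$. If $s$ and $s'$ first differ at position $\nu$, then $\|e(s)-e(s')\|_\infty\le B^{1+(N-\nu)/k}$. As $k\ge2$,

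$$w^k|e(s)-e(s')|^2\le kB^2(4B)^{-\nu}.$$

Together with (7), this gives (4) with $\sigma=1/(12kB^3)$.

Lemma 2 now applies with $n=8B+4$, $r=k$ and $|T|=(B-2)^N=(w^k)^{-\alpha_B}$. Minimizing over $\pi$ turns (5) into the problem of that lemma. Finally, choose the largest admissible $N$ for which $\sigma'w^k\ge\varepsilon$. ∎

After $\pi$ is eliminated, the objective of (5) is Lipschitz in $x$ and convex in $y$. Theorem 3, with exponent $1$ in (d), solves it in $O(\varepsilon^{-p}\log^2(1/\varepsilon))$ evaluations. Thus $p$ is exactly the supremum of the exponents of (5) over fixed $m$ and $q$.

**Extensions.** Theorem 5 lets $q$ grow with the smoothness. If the dimension is fixed and the smoothness grows, then on a box biconvexity is asymptotically worth just one variable, whatever the sizes of the blocks. The upper bound rests on the maximum principle at the corners of a cube, a relative of the boundary theorem of [1].

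THEOREM 7. *Let $p,q\ge1$, $d=p+q$, and let $k\ge3$ be an integer. Consider biconvex functions on $[-1,2]^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by 1. The worst-case number of evaluations needed to minimize them within $\varepsilon$ over $[0,1]^d$ is*

$$O\big(\varepsilon^{-(d-1)/k}\log(1/\varepsilon)\big)\qquad\text{and}\qquad\Omega(\varepsilon^{-\alpha}),$$

*where the constants depend on $d$ and $k$, and*

$$\alpha=\frac{1-(1-2/k)^{d-1}}2\ \ge\ \frac{d-1}k\Big(1-\frac{d-2}k\Big).$$

PROOF. *Upper bound.* For a dyadic cube $Q\subset[0,1]^d$ with center $z_Q$, let $3Q$ be the concentric cube of triple side. Let $M_Q$ be the largest value of $\phi$ at a corner of $3Q$, and put $\omega_Q=M_Q-\phi(z_Q)$.

Convexity in each coordinate gives $\phi\le M_Q$ on $3Q$. It also shows that $\phi(z_Q)$ is at most the average of $\phi$ over the $2^d$ coordinate reflections about $z_Q$ of any point of $3Q$. Therefore

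$$M_Q-2^d\omega_Q\le\phi\le M_Q\qquad\text{on }3Q.\tag{8}$$

Use the left side of (8) as the lower bound for $Q$, and $z_Q$ as its trial point. For cubes of side at most $w$, a small multiple of $\varepsilon^{1/k}$, use polynomial interpolation on a $k^d$-point grid instead. This gives a lower bound and a trial point whose value is within $\varepsilon$ of it. Always select the open cube with the least bound. Stop if its trial value is within $\varepsilon$ of that bound, and otherwise split it.

A cube that is split has side $a>w$, bound at most $v^*$, and $\omega_Q>2^{-d}\varepsilon$. By (8), $|\phi-v^*|\le2^d\omega_Q$ on $3Q$.

Fix $a$ and $\omega$, and count the split cubes of side $a$ with $\omega<\omega_Q\le2\omega$. Truncate $\phi-v^*$ at $\pm2^{d+1}\omega$. By convexity, the truncated function has variation $O(\omega)$ on each coordinate line. Its total variation over the coordinate lines of the lattice $(a/2)\mathbb Z^d$ within $[-1,2]^d$ is thus $O(\omega a^{1-d})$.

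Each counted cube contributes more than $\omega$ to this variation, along a lattice path in $3Q$ from $z_Q$ to the highest corner. The cubes $3Q$ have bounded overlap, so there are $O(a^{1-d})$ of them. Summing over dyadic $a>w$ and over $O(\log(1/\varepsilon))$ dyadic values of $\omega$ proves the upper bound.

*Lower bound.* Put $n=d-1$. Name the variables $z_0=x_1$, $z_1=y_1$, and $z_2,\dots,z_n$ for the rest. For small $w$ put

$$\theta=1-2/k,\qquad a_j=w^{\theta^{n-j}},\qquad\kappa_j=a_j^{k-2}\qquad(1\le j\le n).$$

Then $a_j\ge a_n=w$ and $\kappa_{j+1}=a_j^k$. With $\sigma=1/20$, define

$$\phi_0=\sigma\kappa_1(z_1-z_0)^2+\sum_{j=1}^{n-1}\sigma^{j+1}\kappa_{j+1}\big(z_{j+1}-\sin^2(z_j/a_j)\big)^2 .$$

Its derivatives up to order $k$ are bounded independently of $w$.

The first two derivatives of $\sin^2(z_j/a_j)$ are bounded by $1/a_j$ and $2/a_j^2$. Using $2(u-v)^2\ge u^2-2v^2$, the second derivative of the $j$th summand in a direction $\xi$ is at least

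$$\sigma^{j+1}\big(\kappa_{j+1}\xi_{j+1}^2-10\kappa_j\xi_j^2\big).$$

A direction within the $y$-block has $\xi_0=0$, and one within the $x$-block has $\xi_1=0$. In either case, summation shows that the second derivative of $\phi_0$ is at least $\frac12\sigma^nw^{k-2}|\xi|^2$. We may therefore subtract a small fixed multiple of $w^k\beta((z-\bar z)/w)$, for any center $\bar z$, without losing biconvexity.

It remains to count separated zeros of $\phi_0$ in $[0,1]^d$. Choose $z_n$ among the multiples of $w$. Given $z_{j+1}$, the equation $\sin^2(z_j/a_j)=z_{j+1}$ has at least $\lfloor1/(\pi a_j)\rfloor$ solutions in $[0,1]$ spaced $\pi a_j$ apart. Finally set $z_0=z_1$. This gives

$$\Omega\Big(\prod_{j=1}^na_j^{-1}\Big)=\Omega(w^{-k\alpha})$$

zeros at mutual distances at least $w$. Multiply all the functions by a constant to meet the derivative bound, take $w^k$ to be a suitable multiple of $\varepsilon$, and apply Lemma 1. ∎

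For $p=q=1$ the two exponents in Theorem 7 coincide at $1/k$. Two cases remain undetermined: the exact exponent for $k>2$ at intermediate values of $q$, and the exact exponent of (5) for a prescribed number of constraints.
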